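\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}

\newcommand{\m}[1]{\mathcal{#1}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Stack}{\mathit{Stack}}

\title{Predecessors in Ordered Multi-Pushdown Automata:\\
A Short Algebraic Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ordered multi-pushdown automaton has $n$ stacks and may pop only the
first non-empty one. Atig proved that the predecessors of a recognizable
set of its configurations form a recognizable set, and that a
nondeterministic automaton for them can be built in time
$O(s^{2^{dn}})$, where $s$ is the size of the input and $d$ is a
constant. We give a short, self-contained proof of this theorem, bound
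included. We evaluate derivation trees in $n$ finite monoids, each
obtained from the next by taking its product with its opposite. One
identity in these monoids yields soundness and completeness together.
We also derive the global model-checking theorem for $\omega$-regular
properties whose violations are given by a B\"uchi automaton.
\end{abstract}

\section*{Introduction}

Automata with several stacks model concurrent recursive programs, but two
unrestricted stacks already simulate a Turing machine. \emph{Ordered
multi-pushdown automata} (OMPA), due to Breveglieri et al.~\cite{BCCC96},
may push on any stack and may pop a stack only when all earlier stacks
are empty. Their emptiness problem is 2ETIME-complete, and they simulate
bounded-phase automata \cite{ABH08}.

The main theorem of Atig \cite{Ati12} concerns the set $\Pre^*(C)$ of
configurations from which an OMPA $\m M$ with $n$ stacks can reach a set
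$C$. When $C$ consists of one configuration with empty stacks, it states
that a finite automaton for $\Pre^*(C)$ can be built in time
$O(|\m M|^{2^{dn}})$. The case of an arbitrary recognizable $C$ and global
model checking are derived from it.

In this paper we give a new proof, directly for every recognizable $C$
(Theorem~\ref{thm:main}). If control states are ignored, a computation
that empties the stacks is just a forest: the children of a transition
are the transitions that pop the symbols it pushed. The ordering
constraint only fixes the order in which the nodes are executed. Whether
the control states match in that order is decided by a product in a
monoid $K$ of quadratic size. So the task is to compute this product
bottom-up on the forest.

Consider two stacks. A symbol of the first stack causes some transitions
at once, with product $x$, and postpones others by pushing on the second
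stack, with product $y$. Postponed work is done in reverse order, so two
consecutive symbols combine as
\[
(x,y)(x',y')=(xx',\,y'y).
\]
When the first stack runs out, the postponed work starts, and $(x,y)$
becomes $xy$. For $n$ stacks we repeat this doubling $n-1$ times. Each
doubling squares the size of the monoid, which explains the double
exponential. The automaton for $\Pre^*(C)$ multiplies the values of the
symbols that it reads and replaces $(x,y)$ by $xy$ between two stacks.

\medskip
\noindent
{\bf Related works:}
The proof in \cite{Ati12} introduces pushdown automata that push words
from arbitrary effective languages, extends the saturation method of
\cite{BEM97} to them, and simulates OMPA by them. It then uses two
inductions on the number of stacks, one for emptiness and one for
predecessors. Hague \cite{Hag13} carries this scheme over to collapsible
stacks. Seth \cite{Set10} treats the bounded-phase case, and Madhusudan
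and Parlato \cite{MP11} decide emptiness through a bound on tree-width.

The simplest earlier proof of recognizability that we know is by
Clemente, Parys, Salvati and Walukiewicz \cite{CPSW15}. They encode an
OMPA as a tree rewriting system and saturate an alternating tree
automaton enlarged by a hierarchy of new states. The two inclusions have
separate proofs, and soundness needs an invariant of the saturation. A
further analysis of linear nondeterministic rules gives a doubly
exponential bound, whose exponent as stated there is $(n-1)^n$ for this
encoding. Our proof needs no tree automata and no invariant of the
algorithm. Both inclusions come from one induction, which deletes the root
of a tree, and the exponent $O(2^n)$ is read off the sizes of the monoids.
On the other hand, their theorem also covers alternation and higher-order
stacks, which ours does not.

Several of our ingredients are known. Stateless rewriting of ordered stacks
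is the grammar model of \cite{BCCC96}, used for emptiness in \cite{ABH08}.
The idea that a subtree contributes boundedly many segments of a
computation underlies the parsing of these grammars \cite{CS96} and the
definition of multiple context-free grammars \cite{SMFK91}; see
\cite{ABSSZ25} for its connection with multi-pushdown automata of bounded
tree-width. The Brandt monoid and the product of a monoid with its opposite
are standard, and for one stack our construction is the classical triple
construction \cite{BPS61}. Our contribution is to reduce all the
bookkeeping of segments to one identity (Lemma~\ref{lem:identity}), and to
use the monoid elements themselves as states of the automaton for
$\Pre^*(C)$. Section~\ref{sec:ltl} follows the lasso method of
\cite{BEM97,Ati12} and is included for completeness.

\section{Preliminaries}

\noindent
{\bf Words:} We write $[1,n]$ for $\{1,\dots,n\}$ and $\epsilon$ for the
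empty sequence. Stacks are written with their top on the left.

\medskip
\noindent
{\bf Finite state automata:} These are nondeterministic. The size
$|\m A|$ of an automaton is its total number of states, letters and edges.
Edges labelled $\epsilon$ can be removed in polynomial time, keeping the
same states and the language accepted from each, so we assume that a given
automaton has none.

\medskip
\noindent
{\bf Monoids:} The identity of every monoid is written $1$. The
\emph{Brandt monoid} over a set $P$ is $(P\times P)\cup\{0,1\}$, where $0$
is absorbing and $(p,p')(r,r')$ equals $(p,r')$ if $p'=r$ and $0$
otherwise.

\section{Ordered multi-pushdown automata}

Let $\Gamma$ be a finite alphabet containing a bottom symbol $\bot$, and
let $\Stack=(\Gamma\setminus\{\bot\})^*\bot$.

\begin{defi}[OMPA]
An OMPA is a tuple $\m M=(n,Q,\Gamma,\Delta)$, where $n\ge1$, $Q$ is a
finite non-empty set of states, and $\Delta$ is a set of \emph{transitions}
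\[
(q,i,\gamma,q',\alpha_1,\dots,\alpha_n)
\in Q\times[1,n]\times\Gamma\times Q\times(\Gamma^*)^n
\]
with all $|\alpha_j|\le3$. We call $i$ the \emph{index} of the transition.
We require $\alpha_j\in\Stack$ if $j<i$, or if $j=i$ and $\gamma=\bot$.
The other $\alpha_j$ do not contain $\bot$. The \emph{configurations} are
the elements of $Q\times\Stack^n$, and the transition above allows the steps
\[
(q,\bot,\dots,\bot,\gamma w_i,w_{i+1},\dots,w_n)\;\to\;
(q',\alpha_1,\dots,\alpha_{i-1},\alpha_iw_i,\dots,\alpha_nw_n)
\]
between configurations. The size of $\m M$ is
$|\m M|=n+|Q|+|\Gamma|+|\Delta|$.
\end{defi}

This covers all OMPA of \cite{Ati12}, in normal form or not. We have dropped
the input letters and the initial and final states, which do not affect
reachability. That paper has $|\alpha_j|\le2$ and also permits
$\gamma=\epsilon$. For $i>1$, such a transition is one of index $i-1$
with $\gamma=\bot$. For $i=1$, we replace it by $|\Gamma|$ transitions
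that pop the top of the first stack and put it back below $\alpha_1$. The
relation $\to$ is unchanged and the size is at most squared.

For a set $C$ of configurations, let
$\Pre^*(C)=\{c\mid c\to^*c'\text{ for some }c'\in C\}$.
An \emph{$\m M$-automaton} is a finite state automaton $\m A$ over $\Gamma$
whose set of initial states is $Q$. It \emph{recognizes} the set
$L_{\m M}(\m A)$ of configurations $(q,w_1,\dots,w_n)$ such that
$w_1\cdots w_n$ is accepted from $q$.

\section{Computing the set of predecessors}

\begin{thm}\label{thm:main}
Let $\m M$ be an OMPA with $n$ stacks and $\m B$ an $\m M$-automaton with
$m$ states. An $\m M$-automaton $\m A$ with $(2m)^{O(2^n)}$ states that
recognizes $\Pre^*(L_{\m M}(\m B))$ can be constructed in time
$(|\m M|+|\m B|)^{O(1)}\cdot(2m)^{O(2^n)}$.
\end{thm}

All hidden constants are absolute. Hence the time and the size of $\m A$
are $O((|\m M|\cdot|\m B|)^{2^{dn}})$ for a constant $d$. A target
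$\{(q,\bot,\dots,\bot)\}$ has an automaton of size $O(|\m M|)$, so for it
the time and the size are $O(|\m M|^{2^{dn}})$, with a larger constant $d$.
These are the bounds of \cite{Ati12}. The latter bound for emptiness
follows by testing whether $\m A$ recognizes the initial configuration,
for each final state $q$.

The proof has four steps. We restate the problem as one of emptying the
stacks, prove the identity, apply it to forests, and read off $\m A$.

\subsection{Emptying the stacks}

We first make $\bot$ an ordinary symbol. A \emph{move} is a tuple
$\delta=(p,i,\gamma,p',\alpha_1,\dots,\alpha_n)$ shaped like a transition,
without the conditions on $\bot$. It acts on $(\Gamma^*)^n$, regardless
of the states $p$ and $p'$, by
\begin{equation}\label{eq:move}
(\epsilon,\dots,\epsilon,\gamma u_i,u_{i+1},\dots,u_n)
\;\overset{\delta}{\leadsto}\;
(\alpha_1,\dots,\alpha_{i-1},\alpha_iu_i,\dots,\alpha_nu_n).
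\end{equation}
A sequence of moves \emph{empties} $\vec w\in(\Gamma^*)^n$ if it leads from
$\vec w$ to $(\epsilon,\dots,\epsilon)$.

Let $P$ consist of $Q$ and a fresh copy $\hat s$ of each state $s$ of
$\m B$, and let $P_f$ consist of the copies of the final states. From now
on the moves are the following, with $i$ ranging over $[1,n]$:
\begin{enumerate}
\item[(a)] the transitions of $\m M$;
\item[(b)] $(q,i,\bot,q,\epsilon,\dots,\epsilon)$ for $q\in Q$;
\item[(c)] $(q,1,\gamma,\hat t,\epsilon,\dots,\epsilon)$ for each edge
$q\xrightarrow{\gamma}t$ of $\m B$ with $q\in Q$;
\item[(d)] $(\hat s,i,\gamma,\hat t,\epsilon,\dots,\epsilon)$ for each edge
$s\xrightarrow{\gamma}t$ of $\m B$.
\end{enumerate}
Let $K$ be the Brandt monoid over $P$. The \emph{value} of a move $\delta$
from $p$ to $p'$ is $h(\delta)=(p,p')\in K$, and the value $h(\tau)$ of a
sequence is the product of the values of its moves. So $h(\tau)=(p,p')$
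says exactly that $\tau$ is non-empty, starts in $p$, ends in $p'$, and
that each later move starts in the state where the previous one ended.

\begin{lem}\label{lem:empty}
A configuration $(q,\vec w)$ is in $\Pre^*(L_{\m M}(\m B))$ if and only if
some sequence $\tau$ with $h(\tau)\in\{q\}\times P_f$ empties $\vec w$.
\end{lem}

\begin{proof}
Follow moves with matching states from a configuration. Moves (b) erase
leading stacks that equal $\bot$, one at a time, and a move of index $i$
requires exactly $i-1$ stacks to have been erased. Thus a block of moves
(b), possibly empty, followed by a move (a) is the same thing as a step of
$\m M$, and it ends in a configuration again. The only way to leave $Q$ is
a move (c). Having index $1$, it is made when no stack is erased, that is,
from a configuration $(q',w'_1,\dots,w'_n)$ reached by steps of $\m M$.
This move and the moves (d) after it pop $w'_1\cdots w'_n$ from left to
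right along a path of $\m B$ from $q'$. They can empty the stacks and end in
$P_f$ exactly when $\m B$ recognizes that configuration.
\end{proof}

\subsection{The monoids}

Let $K_n=K$. For $j=n,\dots,2$, define the monoid $K_{j-1}=K_j\times K_j$
and a map $z\mapsto\overline z$ from $K_{j-1}$ to $K_j$ by
\[
(x,y)(x',y')=(xx',\,y'y),\qquad \overline{(x,y)}=xy .
\]
Then $\overline 1=1$ and
\begin{equation}\label{eq:fold}
\overline{(x,y)\,z}=x\,\overline z\,y .
\end{equation}
For $x_1\in K_1,\dots,x_j\in K_j$, define
$\langle x_1,\dots,x_j\rangle\in K_j$ by
\[
\langle x_1\rangle=x_1,\qquad
\langle x_1,\dots,x_j\rangle=\overline{\langle x_1,\dots,x_{j-1}\rangle}\;x_j .
\]
For a move $\delta$ of index $i$ and $a_1\in K_1,\dots,a_n\in K_n$, put
$e_n=h(\delta)$ and $e_{j-1}=(e_j,a_j)\in K_{j-1}$ for $i<j\le n$, and define
\[
g_\delta(a_1,\dots,a_n)=e_i\,\langle a_1,\dots,a_i\rangle\in K_i .
\]
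For instance, when $n=2$ this is $(h(\delta),a_2)\,a_1$ for index $1$ and
$h(\delta)\,\overline{a_1}\,a_2$ for index $2$. The following identity
mirrors \eqref{eq:move}.

\begin{lem}\label{lem:identity}
Let $\delta$ have index $i$, and let $g=g_\delta(a_1,\dots,a_n)$. For all
$x_i\in K_i,\dots,x_n\in K_n$,
\[
\langle 1,\dots,1,g\,x_i,x_{i+1},\dots,x_n\rangle
=h(\delta)\,\langle a_1,\dots,a_{i-1},a_ix_i,\dots,a_nx_n\rangle .
\]
\end{lem}

\begin{proof}
Let $\ell_j$ and $r_j$ be the left and right brackets cut after $j$
entries. We show that $\ell_j=e_jr_j$ for $i\le j\le n$; the case $j=n$ is
the claim. First, $\ell_i=gx_i=e_i\langle a_1,\dots,a_i\rangle x_i=e_ir_i$.
For $j>i$, the previous case and \eqref{eq:fold} give
\[
\ell_j=\overline{(e_j,a_j)\,r_{j-1}}\;x_j
=e_j\,\overline{r_{j-1}}\,a_jx_j=e_jr_j. \qedhere
\]
\end{proof}

\subsection{Runs as forests}

We define finite trees and forests, and their values $v$, inductively.
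\begin{itemize}
\item A \emph{$j$-forest for a word} is a sequence of $j$-trees, one for
each letter of the word, in order. Its value is the product in $K_j$ of
their values. The empty forest has value $1$.
\item An \emph{$i$-tree for a letter $\gamma$} is a term
$\delta(E_1,\dots,E_n)$, where
$\delta=(p,i,\gamma,p',\alpha_1,\dots,\alpha_n)$ is a move and each $E_j$
is a $j$-forest for $\alpha_j$. Its value is
$g_\delta(v(E_1),\dots,v(E_n))\in K_i$.
\end{itemize}
No condition is put on the states of the moves. Let $V_j(w)\subseteq K_j$
be the set of values of the $j$-forests for $w$. By definition,
$V_j(\epsilon)=\{1\}$ and $V_j(uw)=V_j(u)V_j(w)$.

\begin{lem}\label{lem:forest}
For every $\vec w=(w_1,\dots,w_n)\in(\Gamma^*)^n$,
\[
\{h(\tau)\mid\tau\text{ empties }\vec w\}
=\{\langle x_1,\dots,x_n\rangle\mid x_j\in V_j(w_j)\text{ for all }j\}.
\]
\end{lem}

\begin{proof}
A \emph{plan} for $\vec w$ is a tuple $(F_1,\dots,F_n)$ in which $F_j$ is a
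$j$-forest for $w_j$. Its value is $\langle v(F_1),\dots,v(F_n)\rangle$.
We show by induction on $k$, for all $\vec w$, that the emptying sequences
of length $k$ and the plans with $k$ nodes have the same set of values.

If all $w_j$ are empty, there are only the empty sequence and the empty
plan, both of value $1$. Otherwise let $w_i$ be the first non-empty word and
$\gamma$ its first letter. Both sets are empty for $k=0$, so let $k>0$.
For each move $\delta$ of index $i$ that pops $\gamma$, let $\vec w_\delta$
be the result of applying $\delta$ to $\vec w$.

A sequence that empties $\vec w$ consists of such a move $\delta$ and an
arbitrary sequence that empties $\vec w_\delta$. Likewise, a plan for
$\vec w$ consists of such a move $\delta$ and an arbitrary plan for
$\vec w_\delta$. The correspondence deletes the first root:
\[
(\epsilon,\dots,\epsilon,\,\delta(E_1,\dots,E_n)F_i,\,F_{i+1},\dots,F_n)
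\;\longmapsto\;
(E_1,\dots,E_{i-1},\,E_iF_i,\dots,E_nF_n),
\]
and its inverse takes for $E_j$ the first $|\alpha_j|$ trees of the $j$th
forest. In both cases the smaller object has size $k-1$, and the value of
the larger one is $h(\delta)$ times that of the smaller one. For sequences
this is the definition of $h$, and for plans it is Lemma~\ref{lem:identity}.
The induction hypothesis for the tuples $\vec w_\delta$ completes the proof.
\end{proof}

\subsection{Constructing the automaton}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The states of $\m A$ are a final state $f$ and the pairs $(q,x)$, where
$q\in Q$ and $x$ lies in the disjoint union of $K_1,\dots,K_n$. We identify
the initial state $q$ with $(q,1)$, where $1\in K_1$. For $x\in K_i$,
$\gamma\in\Gamma$ and $a\in V_i(\gamma)$, there is an edge
\[
(q,x)\;\xrightarrow{\ \gamma\ }\;
\begin{cases}
(q,xa) & \text{if }\gamma\ne\bot,\\
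(q,\overline{xa}) & \text{if }\gamma=\bot\text{ and }i<n,\\
f & \text{if }\gamma=\bot,\ i=n\text{ and }xa\in\{q\}\times P_f .
\end{cases}
\]
Let $(q,w_1,\dots,w_n)$ be a configuration. For $1\le j<n$, the states
reached from $q$ on $w_1\cdots w_j$ are the pairs
$(q,\overline{\langle x_1,\dots,x_j\rangle})$ with $x_l\in V_l(w_l)$ for all
$l\le j$. So $\m A$ recognizes the configuration exactly when
$\langle x_1,\dots,x_n\rangle\in\{q\}\times P_f$ for some choice of
$x_l\in V_l(w_l)$. By Lemmas~\ref{lem:forest} and~\ref{lem:empty}, this
means that it lies in $\Pre^*(L_{\m M}(\m B))$.

It remains to compute the sets $V_i(\gamma)$. By the definition of trees,
they are the least sets closed under the following rule:
\begin{center}
\fbox{\parbox{0.85\textwidth}{\itshape
If $\delta=(p,i,\gamma,p',\alpha_1,\dots,\alpha_n)$ is a move and
$a_j\in V_j(\alpha_j)$ for all $j$, then
$g_\delta(a_1,\dots,a_n)\in V_i(\gamma)$.}}
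\end{center}
Here $V_j(\alpha_j)$ is the product of the sets for the at most three
letters of $\alpha_j$. We start with empty sets and apply the rule in
rounds until nothing changes.

We have $|K|\le(2m)^2+2\le(2m)^3$ and $|K_j|=|K|^{2^{n-j}}$. Therefore
\[
\sum_j|K_j|\;\le\;N:=\prod_j|K_j|=|K|^{2^n-1}\le(2m)^{3\cdot2^n}.
\]
There are at most $|\Gamma|N+1$ rounds. For each of the polynomially many
moves, a round forms the sets $V_j(\alpha_j)$ and tries at most $N$ tuples
$(a_1,\dots,a_n)$. The automaton $\m A$ has at most $mN+1$ states. The whole
construction thus takes time polynomial in $|\m M|+|\m B|+N$.
\end{proof}

\section{Linear-time global model checking}\label{sec:ltl}

\subsection{The repeated state reachability problem}

Fix an OMPA $\m M=(n,Q,\Gamma,\Delta)$ and a set $G\subseteq Q$. Let
$\mathit{Rep}(G)$ be the set of configurations with an infinite run that
visits $G$ infinitely often. A \emph{$G$-step} is a step taken from a state
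in $G$.

A \emph{head} is a triple $H=(q,i,\gamma)\in Q\times[1,n]\times\Gamma$. The
head of a step consists of the first three components of its transition. A
configuration \emph{matches} $H$ if its state is $q$, its first $i-1$ stacks
equal $\bot$, and its $i$th stack begins with $\gamma$. Let $C_H$ be the set
of configurations of $\m M$ that match $H$.

Let $\m M^\sharp$ be $\m M$ with one more stack symbol $\sharp$, which no
transition pops or pushes. Put
\[
c_H=(q,\bot,\dots,\bot,u,\sharp\bot,\dots,\sharp\bot),
\]
where the $i$th stack $u$ is $\gamma\sharp\bot$ if $\gamma\ne\bot$ and is
$\bot$ otherwise. We call $H$ \emph{repeating} if $\m M^\sharp$ has a run
that starts in $c_H$, contains a $G$-step, and ends in a configuration
matching $H$. The marker $\sharp$ is a small departure from \cite{Ati12}.
Without it, the run could expose the bottom below $\gamma$, and then it
might not be repeatable.

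\begin{lem}\label{lem:lasso}
$\mathit{Rep}(G)=\Pre^*\bigl(\bigcup_{H\text{ repeating}}C_H\bigr)$.
\end{lem}

\begin{proof}
$(\supseteq)$ Let $H$ be repeating. Every configuration of $C_H$ arises
from $c_H$ by replacing the suffixes $\sharp\bot$ with stack contents. The
run witnessing that $H$ is repeating never inspects these suffixes. It can
therefore be replayed from any configuration of $C_H$, and it ends in $C_H$
again. Iterating it gives infinitely many $G$-steps.

$(\subseteq)$ Take a run with infinitely many $G$-steps. Let $i$ be the
largest index that it uses infinitely often, and discard a prefix so that no
larger index occurs. Call a step of index $i$ \emph{low} if no later step of
index $i$ starts with a shorter $i$th stack. There is a low step after every
point of the run, namely one that minimizes this length. So we can choose two
low steps with the same head $H=(q,i,\gamma)$ and with a $G$-step between
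them.

From the first of the two on, the run never inspects the stacks
$i+1,\dots,n$. Nor does it inspect what lay below $\gamma$ on stack $i$,
because only steps of index $i$ inspect that stack and the chosen step is
low. Hence its transitions can be replayed from $c_H$, up to and including
the second chosen step. Just before that step the replayed run matches $H$.
So $H$ is repeating, and the original run visits $C_H$.
\end{proof}

\begin{thm}\label{thm:rep}
Given an OMPA $\m M$ with $n$ stacks and a set $G$ of states, an
$\m M$-automaton recognizing $\mathit{Rep}(G)$ can be constructed in time
$|\m M|^{O(2^n)}$.
\end{thm}

\begin{proof}
Add to the states of $\m M^\sharp$ a bit that every $G$-step sets to $1$ and
every other step preserves. Then $H$ is repeating exactly when $c_H$ with
bit $0$ can reach a configuration that matches $H$ and has bit $1$. This
target has an automaton of size polynomial in $|\m M|$, so
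Theorem~\ref{thm:main} decides the question in time $|\m M|^{O(2^n)}$. We do
this for all $n|Q||\Gamma|$ heads. The union in Lemma~\ref{lem:lasso} again
has an automaton of polynomial size, and we apply Theorem~\ref{thm:main} to
it.
\end{proof}

\subsection{\texorpdfstring{$\omega$}{omega}-regular properties}

Let $\Lambda:Q\to2^{\mathit{Prop}}$ label the states by sets of atomic
propositions. The \emph{trace} of a run is the sequence of labels of its
states.

\begin{thm}\label{thm:omega}
Given a labelled OMPA $\m M$ with $n$ stacks and a B\"uchi automaton $\m W$
over $2^{\mathit{Prop}}$, one can construct in time
$(|\m M|\cdot|\m W|)^{O(2^n)}$ an $\m M$-automaton recognizing the
configurations that have an infinite run whose trace $\m W$ accepts.
\end{thm}

\begin{proof}
Form the product OMPA. For each transition of $\m M$ from $q$ to $q'$ and
each edge $b\xrightarrow{\Lambda(q)}b'$ of $\m W$, it has a transition from
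$(q,b)$ to $(q',b')$ with the same action on the stacks. Apply
Theorem~\ref{thm:rep} with $G$ the set of pairs whose second component is
accepting. In the resulting automaton, take new initial states $q\in Q$, with
$\epsilon$-edges from $q$ to $(q,b)$ for every initial state $b$ of $\m W$.
\end{proof}

For an LTL formula $\varphi$, a B\"uchi automaton for $\neg\varphi$ can be
built in time $2^{O(|\varphi|)}$ \cite{VW86}. Thus an automaton for the
configurations with an infinite run violating $\varphi$ can be built in time
$(2^{|\varphi|}\cdot|\m M|)^{O(2^n)}$, and a membership test solves the
model-checking problem in 2ETIME. Formulas of the linear-time $\mu$-calculus
also translate effectively into B\"uchi automata \cite{Var88}, and
Theorem~\ref{thm:omega} applies with the size of the resulting automaton.

\section{Conclusion}

Atig's theorem follows from the identity
$\overline{(x,y)z}=x\overline zy$ and one induction on forests. The proof
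also shows that the number of states of the resulting automaton depends
only on the number of stacks and on the number of states of the target
automaton. The stack alphabet and the transitions of the OMPA affect the
running time only through a polynomial of fixed degree. The argument uses the
fact that a computation pops each pushed symbol once, so it does not apply as
it stands to alternating automata, for which we refer to \cite{CPSW15}.

\end{document}
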